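# Confidence Ellipsoids for Honest Random Forests with Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual justification of the Wald ellipsoid for a multi-outcome random forest treats the number of outcomes $d$ as fixed. This paper lets $d$ be arbitrary. We study honest, regular, random-split regression and causal forests with small leaves, grown on subsamples of size $s$ from $N$ observations with a fixed number $p$ of covariates. Moment and smoothness conditions are imposed uniformly over linear contrasts of the outcomes.

With four moments, the Wald statistic centered at the mean of the forest is approximately chi-square when $ds\log^p(s)/N\to0$. The exponent is sharp for every such forest: the approximation fails for multivariate Student outcomes when $s=\lfloor N^\beta\rfloor$ and $d\ge(N/s)^{1+\eta}$. Subtracting a trace computed from disjoint subsamples removes this barrier. With more than two moments and $s\log^p(s)/N\to0$, the corrected statistic is close in law to a Gaussian quadratic form, with an error that does not depend on $d$. This gives a computable ellipsoid with asymptotically nominal coverage of the mean of the forest, and of the target itself under undersmoothing. The number of trees it needs does not grow with $d$.

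**Keywords:** honest random forest, high-dimensional outcomes, Wald statistic, confidence ellipsoid

## 1 Introduction

A forest uses, in effect, only about $N/s$ observations to estimate an effect at a given covariate value. An evaluation that records many test items, spending categories or biomarkers can easily have more outcomes than that. This paper asks how many outcomes joint inference can accommodate.

Nareklishvili (2025) considers an honest tree $T$ with $d$ correlated outcomes and Hájek projection $\mathring T$. The main theorem of that paper states that

$$\frac sN\operatorname{tr}\big(\mathbb V(\mathring T)^{-1}\mathbb V(T)\big)\to0\tag{1}$$

when $d$ is fixed and $s=N^\beta$ with $\beta<1$. Joint normality of the forest and the Wald ellipsoid rest on (1). Write $\delta=s\log^p(s)/N$. We improve the theorem in three ways.

1. **A bound free of the dimension.** The covariance of the forest minus its projection is at most $C\delta$ times the covariance of the projection, in the order of positive semidefinite matrices. The left side of (1) lies between $ds/N$ and $Cd\delta$ (Theorem 1).

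2. **The threshold for the Wald ellipsoid.** With four moments, the forest is approximately Gaussian over all ellipsoids when $d\delta\to0$ (Theorem 2). For Student outcomes and $s=\lfloor N^\beta\rfloor$, the chi-square approximation fails when $d$ exceeds $N/s$ by any power. This holds for every forest in the class, however its splits adapt to the training outcomes (Theorem 3).

3. **Inference beyond the threshold.** After a trace correction, quadratic forms of the forest have a Gaussian approximation for all $d$, given more than two moments and $\delta\to0$ (Theorem 4). A sign-flip calibration gives a computable ellipsoid. Its Type I and Type II errors approach those of the Gaussian ellipsoid of the same shape with known covariance (Theorem 5).

The trees must be honest, split at random, split regularly and have small leaves. The covariates have fixed dimension and a density bounded above and below, and the treatment arms overlap. The conditions on the outcomes are the usual scalar ones, imposed on all standardized contrasts with common constants. They allow any nonsingular correlation matrix, but they limit the variation of the signal relative to the noise. Coverage of the true effect also requires undersmoothing, as it does for one outcome.

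## 2 Related Literature

Wager and Athey (2018) prove asymptotic normality of honest forests with one outcome, building on Lin and Jeon (2006) and Meinshausen (2006). Athey et al. (2019) extend the theory to moment equations, and Peng et al. (2022) give scalar Berry–Esseen bounds. Li (2020) and Nareklishvili (2025) treat vectors of fixed length. Näf et al. (2023) prove a limit theorem for a fixed outcome law in a Hilbert space. They compare projection variances one direction at a time, which is the closest precedent for Theorem 1. Shi et al. (2024) give bounds over convex sets for non-adaptive forests without subsampling, with polynomial dependence on the number of test points.

For subsampled forests in growing dimension, the strongest result we know is that of Ritzwoller and Syrgkanis (2026), which improves on Song et al. (2019). It has logarithmic dependence on the dimension, but it concerns rectangles and light-tailed kernels and does not give the law of a Wald statistic. For balls, Fang and Koike (2024) identify the condition $d=o(N)$ for independent sums. Chakraborty and Das (2026) treat U-statistics of fixed order, and their bound also needs $d=o(N)$ under identity covariance. A forest is a U-statistic of growing order. We know of no earlier counterpart of Theorems 2–5 for it.

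Several ingredients are borrowed. Trace corrections for sample means go back to Bai and Saranadasa (1996) and Chen and Qin (2010), and Zhang et al. (2023) use disjoint arguments for kernels of fixed order. Our covariance estimator is a version of those of Wang and Lindsay (2014) and Xu et al. (2024). Flipping the signs of paired differences is the idea of Wang and Xu (2022). The combination of Lindeberg's method with Gaussian anti-concentration follows Mossel et al. (2010) and Huang et al. (2023). Theorem 3 uses the coupling principle of Chatterjee (2019).

## 3 The Effect of Dimension on Confidence Regions

This section is motivation and is not used in the proofs. Let $z_1,\dots,z_N$ be independent centered vectors whose sum has covariance $I_d$. The Wald statistic of the sum is

$$\Big\|\sum_iz_i\Big\|^2=\sum_i\|z_i\|^2+\sum_{i\ne i'}z_i^\top z_{i'}.\tag{2}$$

The second term has standard deviation about $\sqrt{2d}$, as does the $\chi^2_d$ law. The chi-square approximation in effect replaces the first term by its mean $d$.

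In a forest, about $N/s$ observations carry the first term, so we expect it to fluctuate by about $d\sqrt{s/N}$. This exceeds $\sqrt d$ once $d>N/s$. Knowing the covariance does not help, because the radius of the ellipsoid must follow a random quantity. The nonlinear part of the forest adds further terms of the same kind. We remove all of them by multiplying only trees that share no observations.

## 4 Honest Random Forest for Many Outcomes

### 4.1 Setup and Identification

The observations $D_i=(X_i,W_i,Y_i)$, $i\le N$, are i.i.d., with $X_i\in[0,1]^p$, $Y_i\in\mathbb R^d$ and $W_i\in\mathcal W$. The set of arms is $\mathcal W=\{0,1\}$ for treatment effects and $\mathcal W=\{1\}$ for prediction. Fix $x\in[0,1]^p$ and define

$$f_w(u)=\mathbb E[Y_i\mid X_i=u,W_i=w],\qquad e_i=Y_i-f_{W_i}(X_i),\qquad\theta(x)=\sum_{w\in\mathcal W}(2w-1)f_w(x).$$

With two arms, $\theta(x)$ is the conditional average treatment effect under unconfoundedness and no interference. The dimension $d$, the law of $D_i$ and the splitting rule may change with $N$.

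We write $\mathbb V$ for a covariance matrix and $\preceq$ for the positive semidefinite order. Throughout, $A$ is a nonzero positive semidefinite matrix, $\langle y,y'\rangle_A=y^\top Ay'$ and $\|y\|_A^2=\langle y,y\rangle_A$.

### 4.2 Trees and Forests

A tree uses $s$ observations and independent randomness $\xi$. It first reorders the observations by a uniform permutation $\xi_0$, which is part of $\xi$. An initial segment of fixed length at least $s/3$ is the estimation sample $S^{est}$. The rest is the training sample $S^{tr}$.

The cube is then partitioned by recursive axis-parallel splits. Let $\ell$ be the leaf containing $x$, and let $N_w$ count the estimation observations of arm $w$ in $\ell$. With $0/0=0$, the tree returns

$$T=\sum_{i=1}^sS_iY_i,\qquad S_i=(2W_i-1)\frac{1\{i\in S^{est},\,X_i\in\ell\}}{N_{W_i}}.\tag{3}$$

This is a leaf mean or a difference of leaf means. The forest $\mathcal F$ is the average of the symmetric kernel $\mathbb E_\xi T$ over all subsamples of size $s$.

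### 4.3 A Trace-Corrected Ellipsoid

Choose an even $M$ with $4\le M\le N/s$, a multiple $B$ of $M$, and a number of rounds $G\in\{1,2,\dots,\infty\}$. The rounds are independent given the data.

In round $g$, draw uniformly $M$ disjoint batches of $n=\lfloor N/M\rfloor$ observations. In each batch, grow $B/M$ trees on independent uniform subsamples of size $s$, with independent copies of $\xi$. Let $F_{gj}$ be their average in batch $j$, and put

$$\hat\theta=\frac1{GM}\sum_{g,j}F_{gj},\qquad\hat V=\hat\theta\hat\theta^\top-\frac1{GM(M-1)}\sum_g\sum_{j\ne l}F_{gj}F_{gl}^\top.\tag{4}$$

For $G=\infty$, averages over $g$ are conditional expectations given the data. In that case $\hat\theta=\mathcal F$, and the last term of (4) averages over all pairs of disjoint subsamples, so $\hat V$ does not depend on $M$ or $B$.

The matrix $\hat V$ is unbiased for $\mathbb V(\hat\theta)$. Expanding the squares gives

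$$Q(\theta):=\|\hat\theta-\theta\|_A^2-\operatorname{tr}(A\hat V)=\frac1{GM(M-1)}\sum_g\sum_{j\ne l}\langle F_{gj}-\theta,F_{gl}-\theta\rangle_A.\tag{5}$$

The critical value comes from the first round. Let $J=M/2$ and $U_j=(F_{1,2j-1}-F_{1,2j})/M$ for $j\le J$. For independent uniform signs $\zeta_j$, put

$$Q^*(\zeta)=\sum_{j\ne l}\zeta_j\zeta_l\langle U_j,U_l\rangle_A.$$

Let $\Phi^*$ be the distribution function of $Q^*(\zeta)$ given the $U_j$. For $\alpha\in(0,1)$, let $\hat t=\inf\{t:\Phi^*(t)\ge1-\alpha\}$. The proposed region is

$$\mathcal C=\big\{\theta:\ \|\hat\theta-\theta\|_A^2\le\operatorname{tr}(A\hat V)+\hat t\,\big\}.\tag{6}$$

## 5 Large Sample Properties

Fix constants $\kappa\ge1$, $\pi\in(0,1]$ and $\omega\in(0,1/2]$. Put

$$m=\frac Ns,\qquad\Lambda=\log^ps,\qquad\delta=\frac\Lambda m,\qquad\gamma=\frac{\pi\omega}{32\kappa^2p\log(1/\omega)}.$$

**Assumption 1 (Honesty).** *The partition is a function of $\xi$, the pairs $(X_i,W_i)$ in the subsample, and the outcomes in $S^{tr}$.*

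The splits may use all $d$ training outcomes in any way. An observation may train some trees and enter the estimate in others.

**Assumption 2 (Random Splits).** *Condition on the subsample, on $\xi_0$, on the earlier splits along the path to $x$, and on the event that this path is split again. Then each coordinate is chosen with probability at least $\pi/p$.*

**Assumption 3 (Regular Splitting).** *Each split leaves at least a fraction $\omega$ of the node's observations on each side. These are counted in a fixed one of $S^{tr}$, $S^{est}$ or the whole subsample, of size at least $s/3$. Moreover, $N_w\ge1$ whenever arm $w$ occurs in $S^{est}$, and $\mathbb E[\min_wN_w\mid D_1]\le\kappa\log s$.*

The last condition holds for the trees of Wager and Athey (2018), in which $\min_wN_w$ is bounded by a constant.

**Assumption 4 (Data Generating Process and Overlap).** *The density of $X_i$ lies in $[1/\kappa,\kappa]$, and $\mathbb P(W_i=w\mid X_i)\ge1/\kappa$ for $w\in\mathcal W$. For some positive definite $\Omega$,*

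$$\kappa^{-1}\Omega\preceq\mathbb V(e_i\mid X_i,W_i)\preceq\kappa\Omega.$$

*In Euclidean norm, each $\Omega^{-1/2}f_w$ is bounded by $L$ and $L$-Lipschitz, where $L\le\kappa s^\gamma/\Lambda$.*

The eigenvalues of $\Omega$ are unrestricted. For a fixed law and large $s$, Assumption 4 follows from the conditions of Nareklishvili (2025), with the lower bound on the conditional variance read as a bound on its smallest eigenvalue.

For growing $d$, the bound on $L$ has content. It holds for all $d$ in a factor model with $f_w=\Gamma\varphi_w$ and $\Gamma\Gamma^\top\preceq\Omega$, where the $\varphi_w$ are fixed Lipschitz functions. With $d$ independent errors and $d$ signals of unit size, $L$ has order $\sqrt d$, and the assumption then limits $d$ to a power of $s$.

**Assumption 5 (Moments of Order $q$).** *For all $v\in\mathbb R^d$, $\mathbb E[|v^\top e_i|^q\mid X_i,W_i]\le\kappa(v^\top\Omega v)^{q/2}$.*

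Assumptions 1–4 are in force in all results, and $s_0\le s\le N$. The positive constants $c$, $C$ and $s_0$ depend only on $p,\kappa,\pi,\omega$, and on $q$ and $\alpha$ where these appear. **They do not depend on $d$, $\Omega$ or $A$.**

### 5.1 The Projection

Let $\mu=\mathbb ET$ and $T_1(D_1)=\mathbb E[T\mid D_1]-\mu$. Put $z_i=T_1(D_i)/m$. The Hájek projections of the tree and the forest are

$$\mathring T=\mu+\sum_{i\le s}T_1(D_i),\qquad\mathring{\mathcal F}=\mu+\sum_{i\le N}z_i.$$

Let $\Sigma=\mathbb V(\mathring{\mathcal F})=\mathbb V(\mathring T)/m$ and $Z\sim\mathcal N(0,\Sigma)$.

Split the tree into its signal $T^f=\sum_iS_if_{W_i}(X_i)$ and its noise $T^e=\sum_iS_ie_i$. Define $a(u,w)=\mathbb E[S_1\mid X_1=u,W_1=w]$ and $a_i=a(X_i,W_i)$. The next two lemmas adapt arguments of Wager and Athey (2018).

**Lemma 1.** *With $b=CLs^{-\gamma}$, almost surely $\mathbb E\big[\|\Omega^{-1/2}(T^f-\theta(x))\|^2\mid D_1\big]\le b^2$.*

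*Proof.* See Appendix B. □

**Lemma 2.** *We have $\mathbb E[T^e\mid D_1]=a_1e_1$, $\mathbb V(T^e)\preceq2\kappa\Omega$ and $|a_1|\le1$. For a constant $c_1>0$,*

$$\frac{c_1}\Lambda\le s\,\mathbb Ea_1^2\le2,\qquad\mathbb P\Big(|a_1|\ge\frac{c_1}\Lambda\Big)\ge\frac1{6s}.$$

*Proof.* See Appendix C. □

The same scalar weight $a_1$ multiplies every outcome. This allows us to compare whole covariance matrices.

**Theorem 1.** *Under Assumptions 1–4, for every $d$,*

$$\frac c\Lambda\,\Omega\preceq\mathbb V(\mathring T)\preceq\mathbb V(\mathbb E_\xi T)\preceq\mathbb V(T)\preceq C\Omega.\tag{7}$$

*Consequently,*

$$\mathbb V(\mathcal F-\mathring{\mathcal F})\preceq C\delta\,\Sigma,\qquad\frac{ds}N\le\frac sN\operatorname{tr}\big(\mathbb V(\mathring T)^{-1}\mathbb V(T)\big)\le Cd\delta,\tag{8}$$

$$\|\Sigma^{-1/2}(\mu-\theta(x))\|\le CLs^{-\gamma}\sqrt{m\Lambda}.\tag{9}$$

*If Assumption 5 holds with $q>2$, then for all $v$,*

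$$N\,\mathbb E|v^\top z_1|^q\le C\delta^{(q-2)/2}(v^\top\Sigma v)^{q/2}.\tag{10}$$

*Proof.* See Appendix D. □

Thus (1) holds if $d\delta\to0$, and it fails unless $d=o(N/s)$. For fixed $d$ and $\delta\to0$, (8), (10) and Lyapunov's theorem give $\Sigma^{-1/2}(\mathcal F-\mu)\to\mathcal N(0,I_d)$ in law.

### 5.2 The Threshold for the Wald Ellipsoid

Let $\mathrm{Wald}=(\mathcal F-\mu)^\top\Sigma^{-1}(\mathcal F-\mu)$. Define the effective dimension $r_A=(\operatorname{tr}A\Sigma)^2/\operatorname{tr}((A\Sigma)^2)$, which lies in $[1,d]$.

**Theorem 2.** *Let Assumptions 1–5 hold with $q=4$. For every $A$,*

$$\sup_{\theta\in\mathbb R^d,\,t\in\mathbb R}\Big|\mathbb P\big(\|\mathcal F-\theta\|_A^2\le t\big)-\mathbb P\big(\|Z+\mu-\theta\|_A^2\le t\big)\Big|\le C(r_A\delta)^{1/14}.$$

*In particular, $\sup_t|\mathbb P(\mathrm{Wald}\le t)-\mathbb P(\chi^2_d\le t)|\le C(d\delta)^{1/14}$.*

*Proof.* See Appendix F. □

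The next result shows that a restriction of this order is necessary.

**Theorem 3.** *Fix $\beta\in(0,1)$, $\eta>0$ and $\tau>4$. Let $s=\lfloor N^\beta\rfloor$ and $d\ge(N/s)^{1+\eta}$. Let $Y_i$ be independent of $(X_i,W_i)$ and multivariate Student with $\tau$ degrees of freedom, mean zero and covariance $I_d$. For every sequence of forests satisfying Assumptions 1–4 and every $C_0>0$,*

$$\sup_t\mathbb P\big(|\mathrm{Wald}-t|\le C_0\sqrt d\,\big)\to0.$$

*Proof.* See Appendix G. □

All fixed quantiles of $\chi^2_d$ equal $d+O(\sqrt d)$. In Theorem 3, the nominal 1% and 99% Wald ellipsoids therefore have asymptotically the same coverage, although the forest is unbiased and $\Sigma$ is known.

These outcomes satisfy Assumption 5 with $q=4$ and a constant depending only on $\tau$. For $d=\lceil N^\lambda\rceil$, the chi-square approximation thus holds for every forest in the class if $\lambda<1-\beta$, and for none if $\lambda>1-\beta$.

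### 5.3 Any Number of Outcomes

For the design of Section 4.3, put

$$\varepsilon=M\delta+\frac1M+\frac{m\Lambda}B,\qquad\rho=\frac{q-2}{2q+1}.$$

If $\delta\to0$, then $M\asymp\delta^{-1/2}$ and $B/(m\Lambda)\to\infty$ give $\varepsilon\to0$. Neither choice involves $d$.

**Theorem 4.** *Let Assumptions 1–5 hold with $q\in(2,3]$. For every $d$, $A$ and $G$,*

$$\sup_{\theta\in\mathbb R^d,\,t\in\mathbb R}\Big|\mathbb P\big(\|\hat\theta-\theta\|_A^2-\operatorname{tr}(A\hat V)\le t\big)-\mathbb P\big(\|Z+\mu-\theta\|_A^2-\operatorname{tr}(A\Sigma)\le t\big)\Big|\le C\varepsilon^\rho.$$

*For $G=\infty$, where $\hat\theta=\mathcal F$, the bound can be taken as $C\delta^{\rho/2}$.*

*Proof.* See Appendix H. □

For the complete forest with three moments, the error is $C\delta^{1/14}$. The correction removes the factor $r_A$ from Theorem 2.

**Theorem 5.** *Let Assumptions 1–5 hold with $q\in(2,3]$, and let $y_\alpha$ be the $1-\alpha$ quantile of $\|Z\|_A^2$. For every $d$, $A$ and $G$,*

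$$\sup_{\theta\in\mathbb R^d}\Big|\mathbb P(\theta\in\mathcal C)-\mathbb P\big(\|Z+\mu-\theta\|_A^2\le y_\alpha\big)\Big|\le C\varepsilon^{\rho/6}.$$

*In particular, $|\mathbb P(\mu\in\mathcal C)-(1-\alpha)|\le C\varepsilon^{\rho/6}$, and*

$$\big|\mathbb P(\theta(x)\in\mathcal C)-(1-\alpha)\big|\le C\varepsilon^{\rho/6}+CLs^{-\gamma}\sqrt{m\Lambda}.$$

*Proof.* See Appendix I. □

Suppose that $L$ is bounded, that $s=\lfloor N^\beta\rfloor$ with $1/(1+2\gamma)<\beta<1$, and that $M$ and $B$ are chosen as above. Then $\mathcal C$ covers $\theta(x)$ with probability tending to $1-\alpha$, however fast $d$ grows. This includes the outcomes of Theorem 3.

The bounds are uniform in $A$. By conditioning, the coverage statements also hold when $A$ is computed from an independent sample, for example as a regularized inverse covariance matrix. The choice of $A$ affects power, and every choice has the correct asymptotic level. In particular, the sphere $A=I_d$ is valid for strongly correlated outcomes.

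## 6 Conclusion

Under conditions that are uniform over contrasts, the Wald ellipsoid of an honest forest with $s=\lfloor N^\beta\rfloor$ accommodates $N^{1-\beta+o(1)}$ outcomes. No splitting rule in the class can improve this exponent. A radius computed from disjoint subsamples removes the restriction on $d$ and keeps the forest as the center of the region.

The results are theoretical, and the exponents in the error bounds have not been optimized. We do not treat a shape matrix $A$ estimated from the same observations as the forest, or a growing number of covariates.

## A Supplementary Material

We use the following known results.

* **Hoeffding (1948).** Let $U$ be the U-statistic of $n$ i.i.d. observations with a symmetric, square-integrable vector kernel $g$ of order $k$. Then
$$\mathbb V(\mathring g)\preceq\mathbb V(g),\qquad\mathbb V(U)\preceq\frac kn\mathbb V(g),\qquad\mathbb V(U-\mathring U)\preceq\frac{k^2}{n^2}\mathbb V(g).\tag{11}$$
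Indeed, for each contrast, passing from $g$ to $U$ multiplies the variance of the orthogonal component of order $j$ by $\binom kj/\binom nj\le(k/n)^j$.

* **Carbery and Wright (2001).** If $P$ is a polynomial of degree at most two in a Gaussian vector and has variance $\nu^2>0$, then, with an absolute constant,
$$\sup_t\mathbb P(|P-t|\le u\nu)\le C\sqrt u.\tag{12}$$

* **Rosenthal (1970).** For independent centered real $y_i$ and $q\ge2$, we have $\mathbb E|\sum y_i|^q\le C_q\{(\sum\mathbb Ey_i^2)^{q/2}+\sum\mathbb E|y_i|^q\}$.

* **The Vapnik–Chervonenkis inequality** (Devroye et al., 1996, Chapters 12–13). In $n$ i.i.d. observations, the frequencies of all events $\{X\in R\}$, with $R$ a box, are within $t$ of their probabilities, except with probability at most $8(n+1)^{2p}e^{-nt^2/32}$. The same holds for $\{X\in R,W=w\}$ with $w$ fixed.

* **Prékopa (1973).** A marginal of a log-concave function is log-concave.

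For given $A$ and $\theta$, write

$$h=\mu-\theta,\qquad\nu_0^2=2\operatorname{tr}((A\Sigma)^2),\qquad\nu^2=\nu_0^2+4h^\top A\Sigma Ah.$$

The variable $Q_0=\|Z+h\|_A^2-\operatorname{tr}(A\Sigma)$ has variance $\nu^2$.

Let $(y_j,y_j')$, $j\le J$, be independent pairs of centered vectors with $\mathbb V(y_j)\preceq\lambda\Sigma$ and $\mathbb V(y_j')\preceq\lambda'\Sigma$. Then

$$\mathbb E\Big(\sum_{j\ne l}\langle y_j,y_l'\rangle_A\Big)^2\le J^2\lambda\lambda'\nu_0^2.\tag{13}$$

To see this, note that terms with different sets $\{j,l\}$ are orthogonal. Each term has second moment $\operatorname{tr}(A\mathbb V(y_j)A\mathbb V(y_l'))\le\lambda\lambda'\nu_0^2/2$.

Fix a smooth nonincreasing function $\phi$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For $u\in(0,1]$, let $\phi_t(y)=\phi((y-t)/(u\nu))$. Since $\phi_{t-u\nu}(y)\le1\{y\le t\}\le\phi_t(y)$, (12) gives, for any random variable $Q$,

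$$\sup_t|\mathbb P(Q\le t)-\mathbb P(Q_0\le t)|\le\sup_t|\mathbb E\phi_t(Q)-\mathbb E\phi_t(Q_0)|+C\sqrt u.\tag{14}$$

The assumptions, Lemmas 1–2 and Theorem 1 are invariant under $Y_i\mapsto\Omega^{-1/2}Y_i$, with the partition kept the same. We therefore take $\Omega=I_d$ in Appendices B–D.

## B Lemma 1

*Proof.* Call the sample used for the fractions in Assumption 3 the counting sample. Let $\mathcal E$ be the event that, for every box $R$ and arm $w$, two frequencies are within $s^{-1/3}$ of their probabilities: that of $\{X\in R\}$ in the counting sample, and that of $\{X\in R,W=w\}$ in $S^{est}$.

One observation changes a frequency by $O(1/s)$. Applying the Vapnik–Chervonenkis inequality to the other observations gives $\mathbb P(\mathcal E^c\mid D_1)\le1/s$. The event $\mathcal E$ is determined by the subsample and $\xi_0$.

Let $t_0=\lfloor\log s/(4\log(1/\omega))\rfloor$. Every node of depth at most $t_0$ holds at least a fraction $s^{-1/4}$ of the counting sample. On $\mathcal E$, its probability is within a factor two of its fraction. Each child of depth at most $t_0$ thus has at least $\omega/4$ of its parent's probability, and at least $\omega'=\omega/(4\kappa^2)$ of its parent's volume. The side that is cut is therefore multiplied by at most $1-\omega'$.

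Fix a coordinate. Let $\lambda_t$ be the corresponding side length of the depth-$t$ node containing $x$, with $\lambda_t=0$ if the path has ended earlier. On $\mathcal E$, Assumption 2 shows that each step up to depth $t_0$ multiplies the conditional expectation of $\lambda_t^2$ by at most $1-\pi\omega'/p$. Hence

$$\mathbb E[\lambda_{t_0}^21_{\mathcal E}\mid D_1]\le(1-\pi\omega'/p)^{t_0}\le Cs^{-2\gamma}.$$

If $\mathcal E$ holds and the path ends before depth $t_0$, then every arm has

$$N_w\ge\frac s3\Big(\frac{s^{-1/4}}{2\kappa}-s^{-1/3}\Big)\ge\sqrt s.$$

By Assumption 3 and Markov's inequality, this has conditional probability at most $\kappa s^{-1/2}\log s$. Since $2\gamma<1/2$, we obtain $\mathbb E[\operatorname{diam}(\ell)^2\mid D_1]\le Cs^{-2\gamma}$.

If every arm occurs in $S^{est}$, then $\|T^f-\theta(x)\|\le2L\operatorname{diam}(\ell)$. Otherwise this norm is at most $4L$, and that case has conditional probability at most $2(1-1/\kappa)^{s/3-1}$. □

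## C Lemma 2

*Proof.* By honesty, $S_i$ is not a function of $Y_i$. Hence $\mathbb E[S_ie_i\mid D_1]=0$ for $i\ne1$, and $\mathbb E[S_1e_1\mid D_1]=a_1e_1$.

By (3), $|S_i|\le1$ and $\sum_i|S_i|\le2$. Given $\xi$, all $(X_i,W_i)$ and the training outcomes, the weights are fixed and the estimation errors are independent and centered. This gives $\mathbb V(T^e)\preceq2\kappa I_d$. It is also immediate that $|a_1|\le1$ and $s\mathbb Ea_1^2\le s\mathbb E|S_1|\le2$.

Let $\lambda=64\kappa^3\log(s)/s$ and $\mathcal H=\{u\in[0,1]^p:\prod_j|u_j-x_j|\le\lambda\}$. Integration over the $2^p$ orthants around $x$ gives

$$\mathbb P(X_1\in\mathcal H)\le\kappa2^p\lambda\sum_{j=0}^{p-1}\frac{\log^j(1/\lambda)}{j!}\le\frac{C\Lambda}s.$$

Condition on $\xi_0$ and on $X_i\notin\mathcal H$. The number of other estimation observations of arm $w$ in the box spanned by $x$ and $X_i$ is binomial. Its mean is at least $(s/4)\lambda/\kappa^2=16\kappa\log s$. By Chernoff's bound, it is at most $8\kappa\log s$ with probability at most $s^{-2}$. Also, $\mathbb P(\min_wN_w\le2\kappa\log s)\ge1/2$ by Markov's inequality.

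With probability at least $1/3$, therefore, all these counts exceed $8\kappa\log s$, every arm occurs in $S^{est}$, and $\min_wN_w\le2\kappa\log s$. The leaf is a box containing $x$, so it contains the box spanned by $x$ and any of its points. On this event it contains at least one estimation observation, and all of them lie in $\mathcal H$. The sign of $S_1$ is determined by $W_1$, so

$$s\,\mathbb E\big[|a_1|1\{X_1\in\mathcal H\}\big]=\mathbb E\sum_i|S_i|1\{X_i\in\mathcal H\}\ge\frac13.$$

The Cauchy–Schwarz inequality gives $s\mathbb Ea_1^2\ge c/\Lambda$. For small $c_1$, the event $|a_1|<c_1/\Lambda$ contributes at most $1/6$ to the left side. Since $|a_1|\le1$, it follows that $s\mathbb P(|a_1|\ge c_1/\Lambda)\ge1/6$. □

## D Theorem 1

*Proof.* By Lemma 2, $\mu=\mathbb ET^f$ and $T_1(D_1)=a_1e_1+g$, where $g=\mathbb E[T^f\mid D_1]-\mu$. For a unit vector $v$, Lemma 1 and (11) give

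$$\|\mu-\theta(x)\|\le b,\qquad\|g\|\le2b,\qquad s\,\mathbb E(v^\top g)^2\le\mathbb V(v^\top T^f)\le b^2.$$

Assumption 4 gives $b\le C/\Lambda$. For $s\ge s_0$, Lemma 2 then implies $b\le1$ and $b^2\le s\mathbb Ea_1^2/(4\kappa)$. Using $(y+y')^2\ge y^2/2-y'^2$, we find

$$\mathbb E(v^\top T_1)^2\ge\frac{\mathbb Ea_1^2}{2\kappa}-\frac{b^2}s\ge\frac{\mathbb Ea_1^2}{4\kappa}\ge\frac c{s\Lambda}.\tag{15}$$

This is the first inequality in (7). The next two follow from (11) and Jensen's inequality. The last follows from $\mathbb V(T)\preceq2\mathbb V(T^e)+2\mathbb V(T^f)$.

By (7), $\mathbb V(T)\preceq Cm\Lambda\Sigma$. With (11), this proves the matrix bound in (8). The eigenvalues of $\mathbb V(\mathring T)^{-1}\mathbb V(T)$ lie in $[1,C\Lambda]$, which proves the trace bounds. Inequality (9) follows from $\|\mu-\theta(x)\|\le b$ and $\Sigma\succeq cI_d/(m\Lambda)$.

Finally, Assumption 5, the bound $|a_1|\le1$ and (15) give

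$$\mathbb E|v^\top T_1|^q\le C\big(\mathbb Ea_1^2+(2b)^{q-2}b^2/s\big)\le C\,\mathbb E(v^\top T_1)^2.$$

Put $\sigma_v^2=v^\top\Sigma v$. Then $N\mathbb E|v^\top z_1|^q\le C(m\sigma_v)^{2-q}\sigma_v^q$. Since $m\sigma_v\ge c\delta^{-1/2}$, this proves (10). □

## E Gaussian Replacement

Let $\tilde z_1,\dots,\tilde z_N$ be i.i.d. $\mathcal N(0,\Sigma/N)$, independent of the data.

**Lemma 3.** *Let Assumption 5 hold with $q\in(2,3]$, and let $\delta\le1$. Let $P=(P_1,P_2)$, where each component has the form*

$$\text{constant}+2\sum_i\langle h,y_i\rangle_A+\sum_{i\ne i'}c_{ii'}\langle y_i,y_{i'}\rangle_A,\qquad|c_{ii'}|\le4.$$

*Suppose that the partial derivatives of order $k\le3$ of a smooth $\psi:\mathbb R^2\to\mathbb R$ are bounded by $C(u\nu)^{-k}$. Then*

$$|\mathbb E\psi(P(z))-\mathbb E\psi(P(\tilde z))|\le C\delta^{(q-2)/2}u^{-q}.$$

*Proof.* Replace $z_i$ by $\tilde z_i$ one index at a time. Both vectors satisfy (10), because $1/N\le\delta$. At step $i$, each component is a term free of $y_i$ plus $y_i^\top V$, where

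$$V=A\Big(2h+\sum_{i'\ne i}(c_{ii'}+c_{i'i})y_{i'}\Big)$$

is independent of $y_i$.

Expand $\psi$ to second order in the two increments $y_i^\top V$. The expected terms of order zero, one and two agree for $z_i$ and $\tilde z_i$. The remainder is bounded through either the second or the third derivatives. Since $\min(t^2,t^3)\le t^q$ for $t\ge0$, it is at most $C(u\nu)^{-q}|y_i^\top V|^q$, summed over the two components. By (10),

$$\mathbb E|y_i^\top V|^q\le CN^{-1}\delta^{(q-2)/2}\,\mathbb E\|\Sigma^{1/2}V\|^q.$$

Let $v_r$ be column $r$ of $A\Sigma^{1/2}$. By Rosenthal's inequality, (10) and $\delta\le1$, coordinate $r$ of $\Sigma^{1/2}V$ has squared $L^q$ norm at most $C\{(v_r^\top h)^2+v_r^\top\Sigma v_r\}$. Minkowski's inequality in $L^{q/2}$ gives

$$\big(\mathbb E\|\Sigma^{1/2}V\|^q\big)^{2/q}\le C\sum_r\big\{(v_r^\top h)^2+v_r^\top\Sigma v_r\big\}\le C\nu^2.$$

Summing over the $N$ steps completes the proof. □

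We apply the lemma to

$$Q^{\rm lin}(y)=\|h\|_A^2+2\sum_i\langle h,y_i\rangle_A+\frac N{N-1}\sum_{i\ne i'}\langle y_i,y_{i'}\rangle_A.$$

Expanding the square gives

$$\Big\|h+\sum_iy_i\Big\|_A^2-\operatorname{tr}(A\Sigma)-Q^{\rm lin}(y)=\Big(\sum_i\|y_i\|_A^2-\operatorname{tr}(A\Sigma)\Big)-\frac1{N-1}\sum_{i\ne i'}\langle y_i,y_{i'}\rangle_A.\tag{16}$$

For $y=z$ or $y=\tilde z$, the last term has $L^2$ norm at most $2\nu_0/N$ by (13). For $y=\tilde z$, the first term on the right is centered with variance $\nu_0^2/N$, and $\sum_i\tilde z_i$ has the law of $Z$. Since $N^{-1/2}u^{-1}\le\delta^{(q-2)/2}u^{-q}$, Lemma 3 yields

$$\sup_t|\mathbb E\phi_t(Q^{\rm lin}(z))-\mathbb E\phi_t(Q_0)|\le C\delta^{(q-2)/2}u^{-q}.\tag{17}$$

## F Theorem 2

*Proof.* We may assume $r_A\delta\le1$. Let $R=\mathcal F-\mathring{\mathcal F}$. Then

$$\|\mathcal F-\theta\|_A^2-\Big\|h+\sum_iz_i\Big\|_A^2=\Big\langle2h+2\sum_iz_i+R,\ R\Big\rangle_A.$$

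By (8) and the Cauchy–Schwarz inequality, this has $L^1$ norm at most $C\sqrt\delta\,(\nu+\operatorname{tr}A\Sigma)$.

Apply (10) with $q=4$ to the columns of $A^{1/2}$. Minkowski's inequality gives

$$\mathbb V\Big(\sum_i\|z_i\|_A^2\Big)\le N\,\mathbb E\|z_1\|_A^4\le C\delta(\operatorname{tr}A\Sigma)^2.$$

Since $\operatorname{tr}A\Sigma\le\sqrt{r_A}\,\nu$, identity (16) now shows that

$$\mathbb E\big|\|\mathcal F-\theta\|_A^2-\operatorname{tr}(A\Sigma)-Q^{\rm lin}(z)\big|\le C\sqrt{r_A\delta}\,\nu.$$

Assumption 5 also holds with $q=3$. By (14) and (17), the distance in the theorem is at most $C(\sqrt{r_A\delta}/u+\sqrt\delta/u^3+\sqrt u)$. Take $u=(r_A\delta)^{1/7}$. □

## G Theorem 3

*Proof.* We plant a few large outcomes near $x$. They barely change the law of the forest, but they move its squared norm by more than the splits can offset. In this proof, constants may also depend on $\beta,\eta,\tau$ and on the integer $r$ fixed below.

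We may assume $\eta<1$. Write $Y_i=\sqrt{U_i}\,Z_i$, where $Z_i\sim\mathcal N(0,I_d)$ and $U_i\sim(\tau-2)/\chi^2_\tau$ are independent. Regard $(U_i,Z_i)$ as part of observation $i$. Here $\mu=0$ and $\Sigma=\sigma^2I_d$, with $\sigma^2=s\mathbb Ea_1^2/m\le2/m$. Put

$$K=m^{\eta/\tau},\qquad t=\lfloor m^{(1-\eta)/2}\rfloor,\qquad\Delta=\frac{dtK}{m^2\Lambda^2}.$$

Since $\Lambda=O(\log^pm)$ and $d\ge m^{1+\eta}$,

$$tK\le\sqrt m,\qquad\frac{\sqrt d}m=o(\Delta),\qquad\frac{dt\sqrt K}{m^2}=o(\Delta).\tag{18}$$

It suffices to show that $\mathbb P(\|\mathcal F\|^2\in I_N)\to0$ for any intervals $I_N$ of length $o(\Delta)$.

**Step 1: planting.** Call an observation special if $|a_i|\ge c_1/\Lambda$ and $K\le U_i\le2K$. By Lemma 2 and the form of the chi-square density near zero, this has probability $\pi_0\ge cK^{-\tau/2}/s$. Thus $N\pi_0\ge cm^{1-\eta/2}$.

Fix an integer $r\ge1$, and let $\mathcal T=\{1,\dots,rt\}$. Draw $rt$ further independent observations conditioned to be special. For $k=0,\dots,r$, replace the first $kt$ original observations by the first $kt$ of these. Call the resulting forest $\mathcal F^{(k)}$.

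The forest is symmetric in the data. Its law given the number of special observations is therefore the same for all $k$. That number is distributed as $kt+\mathrm{Bin}(N-kt,\pi_0)$.

The law of $1+\mathrm{Bin}(n-1,\pi_0)$ has density $y/(n\pi_0)$ with respect to $\mathrm{Bin}(n,\pi_0)$. Their total variation distance is thus at most $(n\pi_0)^{-1/2}$. Using this bound $kt$ times gives

$$d_{TV}(\mathcal F^{(k)},\mathcal F)\le Ct(N\pi_0)^{-1/2}\le Cm^{-\eta/4}\to0.\tag{19}$$

**Step 2: the effect on the forest.** Fix $k$, and let $a_j$ and $Y_j$ refer to data set $k$. Let $\mathcal F^-$ be the forest on the observations outside $\mathcal T$, which is the same for all $k$. We claim that

$$\mathcal F^{(k)}=\mathcal F^-+H+R,\qquad H=\frac1m\sum_{j\in\mathcal T}a_jY_j,\qquad\mathbb E\|R\|\le\frac{Ct\sqrt{Kd}}{m^{3/2}}.\tag{20}$$

For $E\subseteq\mathcal T$, let $p_E$ be the probability that a uniform subsample meets $\mathcal T$ exactly in $E$. For $j\in\mathcal T$,

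$$\sum_{E\ne\emptyset}p_E\le\frac{rt}m,\qquad\sum_{E\ni j}p_E=\frac1m,\qquad\sum_{E\ni j,\,|E|\ge2}p_E\le\frac{rt}{m^2}.$$

When $p_E>0$, average over these subsamples and over $\xi$. Let $O_E$ be the average of $\sum_{i\notin\mathcal T}S_iY_i$, and let $w_{E,j}$ be the average of $S_j$. Then $O_\emptyset=\mathcal F^-$ and

$$\mathcal F^{(k)}=\sum_Ep_EO_E+\sum_{j\in\mathcal T}w_jY_j,\qquad w_j=\sum_{E\ni j}p_Ew_{E,j}.$$

Condition on the observations in $\mathcal T$. Both $O_E$ and $w_{E,j}$ are then U-statistics of order at most $s$ in $N-rt$ observations from the original law.

By honesty, the kernel of $O_E$ is centered and has expected squared norm at most $2d$. Hence (11) bounds the conditional expectation of $\|O_E\|^2$ by $Cd/m$. It follows that

$$\sum_Ep_EO_E-\mathcal F^-=\sum_{E\ne\emptyset}p_E(O_E-O_\emptyset)$$

has conditional expected norm at most $Ct\sqrt d\,m^{-3/2}$.

Next, $|w_{E,j}|\le1$. The variable $w_{\{j\},j}$ has conditional mean $a_j$ and conditional variance at most $C/m$. The conditional expectation of $|w_j-a_j/m|$ is therefore at most $Cm^{-3/2}+2rt/m^2\le Cm^{-3/2}$. Since $\mathbb E\|Y_j\|\le\sqrt{2Kd}$ for $j\in\mathcal T$, this proves (20).

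**Step 3: the effect on the norm.** The vectors $Z_j$, $j\in\mathcal T$, are still independent standard Gaussians. They are independent of $\mathcal F^-$ and of the pairs $(a_j,U_j)$, and $\mathbb EU_j\le2K$. Hence $\mathbb E\|H\|^2\le CtKd/m^2$, and

$$\mathbb E(H^\top\mathcal F^-)^2\le\frac{CtKd}{m^3},\qquad\mathbb E\Big(\|H\|^2-\frac1{m^2}\sum_{j\in\mathcal T}a_j^2\|Y_j\|^2\Big)^2\le\frac{Ct^2K^2d}{m^4}.$$

By (18), both bounds are $O(d/m^2)=o(\Delta^2)$.

The three vectors on the right of (20) have norm $O_P(\sqrt{d/m})$. So $R$ changes the squared norm by $O_P(dt\sqrt K/m^2)=o_P(\Delta)$. The unplanted indices contribute at most $rtd/m^2=o(\Delta)$ to the mean of $m^{-2}\sum_{j\in\mathcal T}a_j^2\|Y_j\|^2$. Thus

$$\|\mathcal F^{(k)}\|^2=\|\mathcal F^-\|^2+\frac1{m^2}\sum_{j\le kt}a_j^2\|Y_j\|^2+o_P(\Delta).$$

Each block of $t$ planted observations adds at least $c_1^2K(m\Lambda)^{-2}$ times a $\chi^2_{td}$ variable. With probability tending to one, therefore,

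$$\|\mathcal F^{(k+1)}\|^2-\|\mathcal F^{(k)}\|^2\ge c_1^2\Delta/4\quad\text{for all }k<r.$$

On this event and for large $N$, the interval $I_N$ contains at most one of the $r+1$ squared norms. Summing their probabilities and using (19) gives $(r+1)\mathbb P(\|\mathcal F\|^2\in I_N)\le1+o(1)$. Since $r$ is arbitrary, the theorem follows. □

## H Theorem 4

*Proof.* We may assume $\varepsilon\le1$. Note that $2\sqrt\delta\le\varepsilon$. Put $k=N/(Mn)$. Then $1\le k\le2$ and $k-1\le1/n\le2M/N\le2\varepsilon$.

Consider one round, omit its index, and condition on its batches. Write

$$F_j=\mu+P_j+R_j,\qquad P_j=\frac Nn\sum_{i\in\text{batch }j}z_i.$$

The pairs $(P_j,R_j)$ are independent and centered. The vector $R_j$ is the sum of two uncorrelated terms: the projection remainder of the complete forest on batch $j$, and the Monte Carlo error of $B/M$ trees. By (11) and $\mathbb V(T)\preceq Cm\Lambda\Sigma$,

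$$\mathbb V(P_j)=kM\Sigma,\qquad\mathbb V(R_j)\preceq\Big(\frac{s^2}{n^2}+\frac MB\Big)\mathbb V(T)\preceq CM\varepsilon\,\Sigma.\tag{21}$$

Let $Q_1$ be (5) computed from this round alone. Let $Q_1'$ be the same quantity with every $R_j$ set to zero. Then

$$Q_1-Q_1'=\frac2M\sum_j\langle h,R_j\rangle_A+\frac1{M(M-1)}\sum_{j\ne l}\langle R_j,2P_l+R_l\rangle_A.$$

By (13) and (21), $\mathbb E(Q_1-Q_1')^2\le C\varepsilon\nu^2$. No batch is multiplied by itself, so $\operatorname{tr}(A\Sigma)$ does not enter this bound.

Averaging over the batches gives $\mathbb E[Q_1'\mid D_1,\dots,D_N]=Q^{\rm lin}(z)$. Orthogonality of the linear and bilinear terms gives

$$\mathbb V(Q_1')=4k\,h^\top A\Sigma Ah+\frac{k^2M}{M-1}\nu_0^2\le(1+C\varepsilon)\nu^2,$$

$$\mathbb V(Q^{\rm lin}(z))=4h^\top A\Sigma Ah+\frac N{N-1}\nu_0^2\ge\nu^2.$$

The difference of these variances equals $\mathbb E(Q_1'-Q^{\rm lin}(z))^2$. Each round is therefore within $C\sqrt\varepsilon\,\nu$ of the same variable $Q^{\rm lin}(z)$ in $L^2$. By Jensen's inequality, for finite or infinite $G$,

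$$\mathbb E\big(Q(\theta)-Q^{\rm lin}(z)\big)^2\le C\varepsilon\nu^2.$$

Now (14) and (17) bound the distance in the theorem by

$$C\big(\sqrt\varepsilon\,u^{-1}+\varepsilon^{q-2}u^{-q}+\sqrt u\big).\tag{22}$$

Take $u=\varepsilon^{2\rho}$. Since $\rho\le1/7$ and $q-2-2q\rho=\rho$, the bound is at most $C\varepsilon^\rho$.

For $G=\infty$, the statistic does not depend on $M$ or $B$. We may assume that $\delta$ is small, and choose $M\asymp\delta^{-1/2}$ and $B$ large, so that $\varepsilon\le C\sqrt\delta$. □

## I Theorem 5

*Proof.* Put $\lambda=\varepsilon^{\rho/3}$. We may assume $\lambda\le\min(\alpha,1-\alpha)/2$. Let $H(y)=\|y\|_A^2-\operatorname{tr}(A\Sigma)$, and let $\Phi$ be the continuous distribution function of $H(Z)$. We keep the notation of Appendix H.

**Step 1: the sign-flip distribution.** We show that

$$\sup_t\mathbb E\big(\Phi^*(t)-\Phi(t)\big)^2\le C\varepsilon^\rho.\tag{23}$$

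In this step $h=0$, $\nu=\nu_0$ and $u=\varepsilon^{2\rho}$. Fix $t$, and put

$$\bar\phi_t=\mathbb E\phi_t(H(Z)),\qquad\psi(y,y')=(\phi_t(y)-\bar\phi_t)(\phi_t(y')-\bar\phi_t).$$

Let $\mathbb E^*$ average over the signs only. For two independent sign vectors $\zeta$ and $\zeta'$,

$$\mathbb E\big(\mathbb E^*\phi_t(Q^*(\zeta))-\bar\phi_t\big)^2=\mathbb E\psi\big(Q^*(\zeta),Q^*(\zeta')\big).\tag{24}$$

Condition on the batches and on both sign vectors. Replace each $U_j$ by $(P_{2j-1}-P_{2j})/M$. This vector has covariance $(k/J)\Sigma$, and by (21) the error has covariance at most $C\varepsilon\Sigma/M$. By (13), each argument of $\psi$ changes by at most $C\sqrt\varepsilon\,\nu_0$ in $L^2$.

The arguments now have the form required in Lemma 3, with $|c_{ii'}|\le k^2\le4$. Replacing $z$ by $\tilde z$ changes the expectation by at most $C\varepsilon^{q-2}u^{-q}$.

After this replacement, $U_j$ has become $\sqrt{k/J}\,Z_j$ with i.i.d. $Z_j\sim\mathcal N(0,\Sigma)$. The first argument of $\psi$ is

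$$k\Big(H(Z_\zeta)-\frac1J\sum_jH(Z_j)\Big),\qquad Z_\zeta=J^{-1/2}\sum_j\zeta_jZ_j.$$

It is within $C\sqrt\varepsilon\,\nu_0$ of $H(Z_\zeta)$ in $L^2$. The same holds for $\zeta'$.

Let $r=J^{-1}\sum_j\zeta_j\zeta_j'$, and let $Z'$ be an independent copy of $Z$. Given the signs, $(Z_\zeta,Z_{\zeta'})$ has the law of $(Z,Z'')$, where $Z''=rZ+\sqrt{1-r^2}\,Z'$. The Gaussian fourth-moment formula gives $\operatorname{Cov}(H(Z''),H(Z')\mid r)=(1-r^2)\nu_0^2$. Hence

$$\mathbb E\big(H(Z'')-H(Z')\big)^2=2\nu_0^2\,\mathbb Er^2=2\nu_0^2/J\le4\varepsilon\nu_0^2.$$

Finally, $\mathbb E\psi(H(Z),H(Z'))=0$, and $\psi$ has Lipschitz constant at most $C/(u\nu_0)$. So (24) is bounded by (22), which is at most $C\varepsilon^\rho$. Bounding the indicator between $\phi_{t-u\nu_0}$ and $\phi_t$ and using (12) proves (23).

**Step 2: the critical value.** Choose $t_-<t_*<t_+$ at which $\Phi$ equals $1-\alpha-\lambda$, $1-\alpha$ and $1-\alpha+\lambda$. Thus $t_*=y_\alpha-\operatorname{tr}(A\Sigma)$. Chebyshev's inequality and (23), applied at $t_-$ and $t_+$, give

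$$\mathbb P(t_-\le\hat t\le t_+)\ge1-C\lambda.\tag{25}$$

The set $\{(y,t):H(y)\le t\}$ is convex, so $\Phi$ is log-concave by Prékopa's theorem. Put $t_1=2\nu_0/\sqrt\alpha$. Chebyshev's inequality gives $\Phi(t_1)\ge1-\alpha/4$ and $t_+\ge-\nu_0/\sqrt{1-\alpha}$. Since $\Phi(t_+)\le1-\alpha/2$, we have $t_+<t_1$. Concavity now gives

$$\frac{\log\Phi(t_+)-\log\Phi(t_-)}{t_+-t_-}\ge\frac{\log\Phi(t_1)-\log\Phi(t_+)}{t_1-t_+}\ge\frac c{\nu_0}.$$

The first numerator is at most $C\lambda$. Hence $t_+-t_-\le C\lambda\nu_0$.

**Step 3: coverage and power.** Let $\theta$ be arbitrary. By (5), (6) and (25),

$$\mathbb P(Q(\theta)\le t_-)-C\lambda\le\mathbb P(\theta\in\mathcal C)\le\mathbb P(Q(\theta)\le t_+)+C\lambda.$$

Theorem 4 replaces $Q(\theta)$ by $Q_0$ at a cost of $C\varepsilon^\rho$. Since $\nu\ge\nu_0$, (12) then replaces $t_\pm$ by $t_*$ at a cost of $C\sqrt\lambda=C\varepsilon^{\rho/6}$. This proves the first claim, and $\theta=\mu$ gives the second.

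For $\theta=\theta(x)$, the total variation distance between $\mathcal N(h,\Sigma)$ and $\mathcal N(0,\Sigma)$ is at most $\|\Sigma^{-1/2}h\|/2$. The last claim follows from (9). □
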